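# HOW BAD CAN THE SIMPLEX METHOD BE WITH SMALL COEFFICIENTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zadeh showed in 1980 that large coefficients can be removed from bad examples for the simplex method. The resulting problems take $2^{\Theta(\sqrt d)}$ pivots in $d$ variables.

We find the worst case for problems with $d$ variables, $n$ inequalities, an integral matrix with entries at most $K$ in absolute value, and an arbitrary right hand side and objective. Provided $n/d\to\infty$ and $\log n\le d^{o(1)}$, the largest number of nondegenerate pivots is
$$\min\{n/d,\;K^2d\}^{(1/2+o(1))d}\qquad(d\to\infty).$$
One resource allocation problem, started at the origin, attains this for the standard, maximum increase and steepest edge rules, and for Bland's rule with suitably numbered columns. In particular, a 0/1 matrix with $d^2$ rows can force $d^{(1/2-o(1))d}$ pivots. No real matrix of that size gives a larger leading exponent.

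If the right hand side and objective must also be 0/1, while equations and any starting vertex are allowed, the worst case with $d^2$ rows lies between $d^{(1/5-o(1))d}$ and $d^{(1/3+o(1))d}$.

## Introduction

In 1972, Klee and Minty [15] proved that the standard (largest relative cost) rule can take exponentially many pivots. Examples followed for the maximum increase rule (Jeroslow [14]), Bland's rule (Avis and Chvátal [3]), and the steepest edge rule (Goldfarb and Sit [11]). Disser and Mosis [9] have one family which is bad for the first three rules together, and Black [5] treats steepest edge in any norm.

In 1980, Zadeh [21] described the early examples as "deformed products" and drew attention to their large coefficients. He removed these by writing them in a small base, with a new variable for each digit.

Deformed products of $d/2$ polygons, studied systematically by Amenta and Ziegler [2], take $(n/d)^{d/2}$ pivots with $n$ inequalities, up to a factor $2^{O(d)}$. The Upper Bound Theorem [17] allows no more. Expansion into digits forfeits this growth. A $k$-gon needs coefficients with $\Omega(\log k)$ digits, so each added variable buys only a constant factor. Network examples [20] have matrices of $0$'s and $\pm1$'s, but they too take only $2^{O(d)}$ pivots. We know of no earlier example with a bounded integral matrix which takes more. The 0/1-polytopes of Bárány and Pór [4] and of Castillo and Ferroni [8] give, by polarity, systems with superexponentially many vertices, but these results do not concern improving paths.

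Let $\Xi_K(d,n)$ be the largest number of nondegenerate pivots in any run of the simplex method on a problem
$$\max\ c\cdot z,\qquad Az\le b,\quad z\ge0, \tag{1}$$
with at most $d$ variables and $n$ rows, where $A$ is integral and $|a_{ij}|\le K$. The vectors $b$ and $c$ are arbitrary, as in Tardos's combinatorial linear programs [19]. Throughout, $d\to\infty$, the integers $n$ and $K\ge1$ may depend on $d$, and
$$N=\min\{n/d,\;K^2d\}.$$
We show that $\Xi_K(d,n)=N^{(1/2+o(1))d}$ when $n/d\to\infty$ and $\log n\le d^{o(1)}$ (Theorems 4 and 5). Thus for $n=d^s$, with $s>1$ fixed, 0/1 matrices reach the leading exponent of real matrices exactly when $s\le2$. Theorem 6 treats problems in which $b$ and $c$ are also small.

| Data | Lower bound | Upper bound |
|---|---|---|
| unrestricted [2, 15, 17] | $d^{(1/2-o(1))d}$ | $d^{(1/2+o(1))d}$ |
| $A$ is 0/1 | $d^{(1/2-o(1))d}$ | $d^{(1/2+o(1))d}$ |
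| $A,b,c$ are 0/1; equations and any start allowed | $d^{(1/5-o(1))d}$ | $d^{(1/3+o(1))d}$ |

Table 1: Worst case numbers of nondegenerate pivots with $d$ variables and $d^2$ rows.

The lower bounds hold for *the four rules*: standard, maximum increase, steepest edge, and Bland's rule with a numbering which we specify. For steepest edge, Euclidean length may be measured with or without the slacks. Ties may be broken arbitrarily, and the rule may change at every pivot. The lower bounds do not cover Zadeh's least entered rule.

There are two main steps. We first build a deformed product which fools all four rules, although its $k$-gons have matrix entries of size only $O(\sqrt k)$. We then replace digit expansion by an orthogonal change of variables, up to scale. This shrinks the entries by a factor $d^{1/2-o(1)}$ and adds only $o(d)$ variables.

## A Product of Farey Polygons

As in Jarník's lattice polygons [13], we use all slopes of small denominator. Fix an integer $L\ge6$. Let $p_0/q_0<\dots<p_R/q_R$ be the reduced fractions in $[1,2]$ with denominators at most $L$. By standard facts on Farey series,
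$$p_kq_{k-1}-p_{k-1}q_k=1,\qquad 12\le R\le L^2,\qquad R=\Theta(L^2).$$
Put $r_k=q_{k-1}+q_k$. Define points $(\bar x_k,\bar y_k)$, $0\le k\le R+1$, by $\bar x_0=0$, $\bar y_{R+1}=0$, and
$$(\bar x_{k+1},\bar y_{k+1})=(\bar x_k,\bar y_k)+50\lceil L/q_k\rceil\,(q_k,-p_k).$$
Then $50L\le\bar x_{k+1}-\bar x_k\le100L$. Let
$$h_k=p_k\bar x_k+q_k\bar y_k,\qquad U=\bar x_{R+1}+5,\qquad \Lambda=12L,\qquad G=\Lambda^3 .$$
We have $650L\le U\le200L^3<G$ and $0<h_k\le4LU<\Lambda^4/3$.

For $Z\ge1$ and $|\zeta|\le Z$, the polygon $V(Z,\zeta)$ is defined by the following $8R+4$ inequalities, with all four choices of signs:
$$\pm p_kx\pm q_ky-10(-1)^k\zeta\le h_kZ\qquad(0\le k\le R),\tag{2}$$
$$\pm(p_{k-1}+2p_k)x\pm(q_{k-1}+2q_k)y-10(-1)^k\zeta\le(h_{k-1}+2h_k)Z-2\qquad(1\le k\le R).\tag{3}$$
We call (2) *side* $k$ and (3) *cut* $k$. Within one quadrant, if $s_k$ is the slack of side $k$, then cut $k$ says $s_{k-1}+2s_k\ge2$. It removes a small corner. The use of short edges against the maximum increase rule goes back to Jeroslow [14].

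**Assertion 1.** Each of the inequalities defines an edge of $V(Z,\zeta)$, in a cyclic order independent of $Z$ and $\zeta$. The ends of any edge differ by at least 1 in $x$. On the polygon, $|x|\le UZ$ and $|y|\le2UZ$. In the right half, the ends of cut $k$ have abscissas
$$\bar x_kZ+10(-1)^kr_k\zeta-q_{k-1}\qquad\text{and}\qquad \bar x_kZ+10(-1)^kr_k\zeta+2q_k.\tag{4}$$

**Proof.** By symmetry we may work in the first quadrant. Eliminating $y$ between sides $k-1$ and $k$ gives
$$x=\bar x_kZ+10(-1)^kr_k\zeta+q_ks_{k-1}-q_{k-1}s_k .$$
Cut $k$ meets these sides where $(s_{k-1},s_k)$ is $(0,1)$ and $(2,0)$. This gives (4), and both values are within $22LZ$ of $\bar x_kZ$. Side 0 meets the $y$-axis at $\bar y_0Z+10\zeta\le2UZ$. Side $R$ meets the $x$-axis at $\bar x_{R+1}Z+5(-1)^R\zeta\le UZ$.

Along the list side 0, cut 1, side 1, …, side $R$, the slopes strictly decrease. The successive intersection points, including those on the axes, advance by at least 1 in $x$, because $\bar x_{k+1}-\bar x_k\ge50L$. So these lines form a concave chain in the stated order. ⊠

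The two vertices on the $x$-axis are the *tips*. The normals of adjacent edges have determinant $\pm1$, $\pm2$ or $\pm4$.

Let $P^m$ be the set of $(x_1,y_1,\dots,x_m,y_m)$ with
$$(x_i,y_i)\in V(G^{i-1},x_{i-1}),\qquad i=1,\dots,m,$$
where $x_0=0$. Assertion 1 applies to each *block* $i$, since $|x_{i-1}|\le G^{i-1}$ by induction. With $X=UG^{m-1}$, every point of $P^m$ satisfies
$$|x_m|\le X,\qquad \sum_i(|x_i|+|y_i|)\le4X.\tag{5}$$

At most two rows of a block are tight at any point, and any choice of two adjacent rows in each block determines a vertex. Hence $P^m$ is simple, and a vertex is specified by a *position* (a vertex of the polygon) for each block. An edge moves one block $i$ to an adjacent position. Lower blocks do not move. Higher blocks keep their positions, and their coordinates change as affine functions of $x_i$.

The objective is to maximize $x_m$. At a vertex, let $w_i$ be the rate of change of $x_m$ with $x_i$ when the higher blocks keep their positions. An edge of block $i$ is improving exactly when $w_i\,\Delta x_i>0$. By (4), if block $i$ is at an end of cut $k$, then
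$$w_{i-1}=\pm10(-1)^kr_kw_i,\tag{6}$$
with $+$ in the right half and $-$ in the left half.

Call an improving path *patient* if it never moves a block $i\ge2$ along a cut while block $i-1$ has an improving edge. A *crossing* of block $i$ is a subpath which takes that block from one tip to the other.

**Theorem 1.** In a patient path, every crossing of block $i$ has at least $(2R-1)^i$ steps. For $m\ge2$, a patient path which takes block $m$ from the left end of a cut $R-1$ in the right half to the right tip has at least $(2R-1)^{m-1}$ steps.

**Proof.** Identify positions which are mirror images in the $x$-axis. The positions then lie along a line containing $2R$ cuts. A crossing passes over every cut in its direction of travel, and the first such passages occur in order. This proves the first claim for $i=1$.

Let $i\ge2$. At these $2R$ passages $w_i$ has the same nonzero sign, so by (6) the sign of $w_{i-1}$ alternates. At each passage block $i-1$ has no improving edge, so it sits at the tip which maximizes $w_{i-1}x_{i-1}$. Hence block $i-1$ crosses between any two successive passages. The first claim follows by induction.

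For the second claim, the same argument finds a crossing of block $m-1$ between the first passages over cuts $R-1$ and $R$. ⊠

## Fooling Four Rules at Once

The next theorem shows that the four rules are patient from any starting vertex. No scaling of the slacks is needed. For Bland's rule it is enough to number the slacks of lower blocks first.

**Theorem 2.** At a vertex of $P^m$, let $e$ be an improving edge along a cut of block $i\ge2$, and let $e'$ be an improving edge of block $i-1$. Then:

(a) the slack entered for $e'$ has the larger relative cost;

(b) $e'$ increases $x_m$ at least five times as much as $e$;

(c) per unit increase of $x_m$, the change in the vector $(x,y)$ and the change in the vector of slacks both have smaller Euclidean length along $e'$ than along $e$.

**Proof.** Let $e$ lie along cut $k$, and write $r=r_k$. Scale both directions so that $|\Delta x_i|=1$. Both are improving, so they have the same $\Delta x_i$. They therefore change the objective, and all coordinates and slacks of higher blocks, by the same amounts. By (4), $|\Delta x_{i-1}|=1/(10r)$ along $e'$.

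(a) Along a polygon edge with normal $(p,q)$, the slack of an adjacent row changes at rate $|\det|/|q|$ per unit of $x$, where $\det$ is the determinant of the two normals. So the entering slack grows by at least $1/(q_{k-1}+2q_k)\ge1/(2r)$ along $e$. It grows by at most $4/(10r)$ along $e'$.

(b) The whole edge $e$ changes $x_i$ by $q_{k-1}+2q_k\le2r$. The whole edge $e'$ changes $x_{i-1}$ by at least 1, and so changes $x_i$ by at least $10r$.

(c) Along $e$ we have $|\Delta y_i|=\sigma=(p_{k-1}+2p_k)/(q_{k-1}+2q_k)$. Along $e'$ the slacks of sides $k-1$ and $k$ of block $i$ are constant. Adding these two rows eliminates $x_{i-1}$ and gives $|\Delta y_i|=\sigma'=(p_{k-1}+p_k)/r$. Now
$$\sigma-\sigma'=\frac1{r(q_{k-1}+2q_k)}\ge\frac1{2r^2},\qquad \sigma+\sigma'\ge2,$$
so $\sigma^2-\sigma'^2\ge1/r^2$. Along $e'$ we also have $|\Delta y_{i-1}|\le2|\Delta x_{i-1}|$, so block $i-1$ adds at most $5/(100r^2)$ to the squared length. This proves the claim for $(x,y)$.

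Let $S_p$ and $S_q$ be the sums of squares of the coefficients of $x$ and of $y$ in (2) and (3). Cross terms cancel over the four choices of signs, so the squared slack changes of one polygon add up to
$$S_p\,\Delta x^2+S_q\,\Delta y^2+100(8R+4)\,\Delta\zeta^2 .$$
Blocks $1,\dots,i$ thus contribute $S_p+S_q\sigma^2$ along $e$. Along $e'$ they contribute at most
$$S_p+S_q\sigma'^2+\frac{8R+4}{r^2}+\frac{S_p+4S_q}{100r^2}.$$
We have $S_p\le4S_q$ and $S_q\ge4(R+1)+36R\ge4(8R+4)$. So the last two terms total at most $0.33\,S_q/r^2$, which is less than $S_q(\sigma^2-\sigma'^2)$. ⊠

## Reducing Coefficients with Few New Variables

The rows of $P^m$ are sparse and have entries of size $O(L)$. We now trade them for dense rows with small entries. The underlying idea, that a two-valued function on a cube can store many bits in one coefficient of its expansion, comes from coin weighing (Lindström [16]) and from the ill-conditioned sign matrices of Håstad [12] and Alon and Vu [1]. Those constructions give triangular systems. We use a code to confine all unwanted terms to $o(d)$ coordinates.

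Let $d$ be large. Choose $t$ with $d/(2\log d)<2^t\le d/\log d$, and put $g=\lfloor(d-1)/2^t\rfloor$ and $D=g2^t$. The new variables are $z_{j,u}$, where $1\le j\le g$ and $u\in\{-1,1\}^t$. They are indexed by $g$ copies of a cube. We write $\Sigma z$ for their sum.

For $S\subseteq[t]=\{1,\dots,t\}$, let $\chi_S(u)=\prod_{i\in S}u_i$. Let $\chi_{j,S}\in\mathbb R^D$ equal $\chi_S$ on copy $j$ and zero elsewhere. The coordinates $\hat z(j,S)=2^{-t}\chi_{j,S}\cdot z$ satisfy
$$z_{j,u}=\sum_S\hat z(j,S)\chi_S(u),\qquad \|z\|^2=2^t\sum_{j,S}\hat z(j,S)^2.\tag{7}$$
Write $\tau_j=\hat z(j,\emptyset)$, so that $\Sigma z=2^t\sum_j\tau_j$.

Put $\rho=t^{2/3}$, and let $W$ be the family of sets $S$ with $\big||S|-t/2\big|\le\rho$. By Chebyshev's inequality, $|W|=(1-o(1))2^t$. The family is connected under adding or deleting one element. The vertices of any connected graph can be listed so that successive ones are at distance at most three [18]. List $W$ in this way.

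The pairs $(j,S)$ with $S\in W$, listed copy by copy, are called *places*. There are $(1-o(1))d$ of them. Suppose some places have been declared *used*. Let $J$ be the span of those $\chi_{j,S}$ for which $S\ne\emptyset$ and $(j,S)$ is not a used place.

Consider an integral linear form $a(z)$ in the $\tau_j$ and the coordinates $\hat z(j,S)$ of used places. Call it *local* if, within each copy, the places it involves lie among eight consecutive ones. Let $\|a\|_1$ be the sum of the absolute values of its coefficients.

**Theorem 3.** There are an integer $B=d^{1/2-o(1)}$ and a rational $\gamma>0$, depending only on $d$, with the following property. For every local form $a$ with $\|a\|_1\le KB$, there are $\alpha\in\{0,1,\dots,K\}^D$ and $\eta\in J$ such that, for all $z$,
$$\alpha\cdot z=\gamma\,a(z)+\tfrac K2\,\Sigma z+\eta\cdot z .\tag{8}$$
Moreover, $J$ is nonzero and has a basis $f_1,f_2,\dots$ of $\pm1$ vectors.

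**Proof.** Put
$$\ell=\lfloor t/2-\rho\rfloor-21,\qquad \kappa=\lfloor\ell-2\rho\log_2(\ell+1)\rfloor,\qquad B=2^{\kappa-1},\qquad\gamma=2^{t-1}/B .$$
Then $\kappa=t/2-o(t)$, so $B=d^{1/2-o(1)}$. The form $a$ is a sum of $K$ local forms of norm at most $B$, so we may assume $K=1$.

Fix a copy $j$ and eight consecutive members of $W$ which include those involved there. Each differs from the next in at most three elements, so all eight contain a common set $I$ of size $\ell$.

Consider a maximal family of subsets of $I$ which is closed under symmetric difference and whose nonempty members have more than $2\rho$ elements. By maximality, every subset of $I$ is within distance $2\rho$ of a member. So the family has at least $2^\ell/(\ell+1)^{2\rho}$ members. (This is the Gilbert–Varshamov argument.) Let $C$ be a subspace of it with $2^\kappa=2B$ members.

Divide the cube into $2B$ classes according to the values of $\chi_T$, $T\in C$. The class of a point $u_0$ has indicator $\frac1{2B}\sum_{T\in C}\chi_T(u_0)\chi_T$. Let $S$ be empty or one of the eight sets. The product of $\chi_S$ with this indicator is
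$$\frac1{2B}\chi_S+\frac1{2B}\sum_{\emptyset\ne T\in C}\pm\chi_{S\triangle T}.$$
Every $S\triangle T$ in the sum is nonempty and has fewer than $t/2-\rho$ elements. For $S=\emptyset$ this holds because $|T|\le\ell$. Otherwise it holds because $T$ is a proper subset of $S$ with more than $2\rho$ elements. So the sum, regarded as a vector on copy $j$, lies in $J$.

Let $a_S$ be the coefficient of $\hat z(j,S)$ in $a$. Define $f$ on copy $j$ as follows. For each $S$, put $f=\operatorname{sign}(a_S)\chi_S$ on $2|a_S|$ classes, using different classes for different $S$. An even number of classes remain. Put $f=1$ on half of them and $f=-1$ on the rest.

Doing this in every copy gives a $\pm1$ vector $f$ with $f\cdot z=(2^t/B)\,a(z)+2\eta\cdot z$ for some $\eta\in J$. Take $\alpha=(f+\mathbf 1)/2$.

Finally, $[t]\notin W$. Each generator $\chi_{j,S}$ of $J$ is half the difference of the vectors $\pm\chi_{j,S}+\sum_{j'\ne j}\chi_{j',[t]}$, which are $\pm1$ vectors in $J$. ⊠

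## Resource Allocation Examples

Two difficulties remain. The last two terms of (8) must be controlled using only inequalities with non-negative coefficients, and the method must be led from the origin onto a long path. For the first we use an extra column and a large objective weight, in the spirit of Zadeh's Assertion 1 [21]. For the second we arrange that the constraints $z\ge0$ are slack whenever $x_m$ is large. Only the first pivot and the last part of the run then need to be followed.

**Theorem 4.** Suppose $n/d\to\infty$. There is a nondegenerate problem (1), with at most $d$ variables and $n$ rows, entries of $A$ in $\{0,1,\dots,K\}$, and positive integral $b$ and $c$, on which the four rules, started at the origin, take at least $N^{(1/2-o(1))d}$ pivots.

**Proof.** Let
$$L=\Big\lfloor\min\Big\{\frac{KB}{60},\ \frac13\sqrt{n/d}\Big\}\Big\rfloor,\qquad m=\lfloor g|W|/2\rfloor .$$
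Then $L\to\infty$, $L^2\ge N^{1-o(1)}$ and $m=(1/2-o(1))d$. It suffices to force $(2R-1)^{m-1}$ pivots.

*The problem.* Use the first $2m$ places, and name their coordinates $x_1,y_1,\dots,x_m,y_m$. Let $Q$ be the polytope in the variables $(x,y,\tau)$ given by the rows of $P^m$ and
$$15x_m-\tau_j\le0,\qquad \tau_j\le16X\qquad(1\le j\le g).$$
It is simple, and is combinatorially the product of $P^m$ with a cube. Each row has the form $a\le\beta$, where $a$ is local, $\|a\|_1\le9L+10\le KB$, and $\beta$ is a non-negative integer.

Apply Theorem 3 to each row to obtain a vector $\alpha$. Also adjoin to each row a companion $-a\le\beta'$, where $\beta'$ is a positive integer so large that the companion is never tight on $Q$. The vector $K\mathbf 1-\alpha$ satisfies (8) for the companion. The companions are needed only for the first steepest edge pivot.

Introduce one more variable $z_0\ge0$. The constraints of our problem are $z\ge0$ and
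$$\alpha\cdot z+Kz_0\le\gamma(M+\lambda\beta+\delta)\quad\text{for each row and companion},$$
$$\tfrac K2(\mathbf 1\pm f_l)\cdot z+Kz_0\le\gamma(M+\delta)\quad\text{for each }l .$$
Here $\delta=\varepsilon^\nu$ in the $\nu$th row, $\varepsilon=1/(\Delta+2)$, and $\Delta$ is the largest absolute subdeterminant of the matrix. There are $D+1\le d$ variables, and the number of rows is
$$n'=2m(8R+4)+4g+2\dim J\le9dL^2\le n.$$

Define $\omega$ and $\xi_l$ by
$$\gamma(\omega+M)=K\big(z_0+\tfrac12\Sigma z\big),\qquad \gamma\xi_l=\tfrac K2f_l\cdot z .$$
Then $(x,y,\tau,\xi,\omega)$ is an affine coordinate system, in which the rows read
$$a(x,y,\tau)+(\text{a linear function of }\xi)+\omega\le\lambda\beta+\delta,\tag{9}$$
$$\pm\xi_l+\omega\le\delta.\tag{10}$$
The objective is $x_m+\mu\omega$, up to an additive constant. We choose the integers $\lambda$, $\mu$, $M$ sufficiently large, in that order. For the rest of this proof, constants in $O(\cdot)$ may depend on the matrix and on $Q$, but not on $\lambda,\mu,M$.

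The vectors $b$ and $c$ are positive and rational. Scaling each to be integral changes no pivot. The feasible region is bounded, since every column contains the entry $K$.

A degenerate vertex would give a linear relation among tight constraints, with integral coefficients at most $\Delta$ in absolute value, involving some row of the matrix. The corresponding combination of the $\varepsilon^\nu$ would have to be an integer. But its absolute value lies strictly between 0 and 1. So the problem is nondegenerate, and every run reaches an optimum.

*The first pivot.* Number $z_0$ first, and number the slacks of $P^m$ in the order of their blocks. As $\mu\to\infty$, the ratio of the objective coefficient of $z_0$ to that of any $z_{j,u}$ tends to 2. As $M\to\infty$, every edge at the origin has length asymptotic to $\gamma M/K$. So $z_0$ is entered by the standard, Bland and maximum increase rules, and by steepest edge without slacks.

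With slacks, the direction for $z_0$ has squared length $1+n'K^2$. The entries in any other column come in pairs with sum $K$. Its direction therefore has squared length at least $1+n'K^2/4>(1+n'K^2)/4$. Again $z_0$ is entered when $\mu$ is large.

After this pivot $z=0$ and $\omega>0$. Hence $x_m+\mu\omega>0$ for the rest of the run.

*Slices.* By (10), $\omega\le1$ and $|\xi_l|\le1-\omega$. The inequality $x_m\le X$ follows from a non-negative combination of the rows of $Q$, so (9) gives $x_m\le\lambda X+O(1+|\omega|)$. For large $\mu$, it follows that
$$|\omega|\le1,\qquad|\xi_l|\le2$$
after the first pivot.

For fixed $\xi,\omega$ in this range, call the solution set of (9) a *slice*. Its right hand sides are $\lambda\beta+O(1)$. Since $Q$ is simple and $\lambda$ is large, every slice has the same feasible bases and edge directions as $Q$. Its vertices are within $O(1)$ of those of $\lambda Q$, and no companion is tight.

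Call a point of a slice *far* if $x_m\ge\lambda X/3$. At a far point, $\tau_j\ge5\lambda X-O(1)$. By (5), the absolute values of the other $\hat z(j,S)$ add up to at most $4\lambda X+O(1)$. So $z>0$ by (7). Also $z_0>0$, since $M$ is large. Thus far points of a slice satisfying (10) are feasible, with no sign constraint tight.

At a far vertex of the run, $D+1$ independent rows are therefore tight. At most $2m+g$ of them come from (9), since the slice is simple, and at most $\dim J+1$ come from (10). These numbers add up to $D+1$. So the tight rows of (9) form a feasible basis of $Q$, which gives each block a position, and the tight rows of (10) determine $\xi$ and $\omega$.

*The last part of the run.* Call a position of block $m$ *late* if it is the left end of a cut $R-1$ in the right half, or lies further right. By (4), a vertex of $Q$ with block $m$ late has
$$x_m\ge(U-227L)G^{m-1}\ge X/2.$$
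So the corresponding vertex of every slice is far.

The maximizers of $x_m$ in the slice of the final vertex are far, hence feasible. The final vertex must be one of them, so it has block $m$ at the right tip.

Now trace the run backwards. Let $v$ be a far vertex with block $m$ strictly to the right of the first late position, and let $v'$ be its predecessor. The vertex reached by the first pivot has $x_m=0$, so $v'$ is not the origin and lies in a slice. The edge $vv'$ releases one row which is tight at $v$.

- If that row is in (10), then $v'$ has the same basis of $Q$ as $v$.
- If it is in (9), then $v'$ lies on an edge of the slice of $v$ with block $m$ late at both ends.

In either case $v'$ is far, and block $m$ is at the same or an adjacent position. The tracing cannot reach $x_m=0$ in this way. So the run ends with a sequence of far vertices in which block $m$ travels from the left end of a cut $R-1$ to the right tip.

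*Counting.* From this sequence omit the pivots which keep the basis of $Q$. The others fix $\xi$ and $\omega$ and increase $x_m$, so they trace an improving path in $P^m$. We claim that it is patient.

Suppose a rule takes an edge $e$ along a cut of block $i$ while block $i-1$ has an improving edge $e'$. The edge $e'$ does not change the position of block $m$. So all of it is far, and it is an edge of our problem.

Bland's rule prefers $e'$. The slacks of our problem are those of (9) and (10) multiplied by the common factor $\gamma$, so the standard rule prefers $e'$ by Theorem 2(a). Objective increases are $\lambda$ times those in $P^m$, up to $O(1)$, so the maximum increase rule prefers $e'$ by Theorem 2(b).

For steepest edge, give both directions the same $\Delta x_m$. Each $\Delta\tau_j$ is then the same for both, being $0$ or $15\Delta x_m$. Hence so are $\Delta z_0$ and the slack changes of the rows involving $\tau$. The companions only double the contribution of the slacks. By (7) and Theorem 2(c), $e'$ is steeper in either norm.

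So no rule takes $e$, and the path is patient. Theorem 1 gives at least $(2R-1)^{m-1}$ pivots. ⊠

## A Matching Upper Bound

Counting by the volume of lattice simplices is standard; see [6, 10]. The volume estimate we need is a weak form of one due to Carl and Pajor [7], among others. We include the short proof by Maurey's sampling method. Put
$$\Phi(d,\nu)=\nu\,(130K^2d\ln\nu)^{d/2}.$$

**Assertion 2.** For $\nu\ge3$, the convex hull of at most $\nu$ points of $[-K,K]^d$ has volume at most $\Phi(d,\nu)/d!$.

**Proof.** Let $k=\lceil d/\ln\nu\rceil$. A point of the hull is the mean of a distribution on the given points. The average of $k$ independent samples has mean squared distance at most $K^2d/k\le K^2\ln\nu$ from it. So the hull is covered by at most $\nu^k\le\nu e^d$ balls of radius $K\sqrt{\ln\nu}$. Each has volume at most $(2\pi eK^2\ln\nu/d)^{d/2}$. Now use $d!\le d^d$ and $2\pi e^3<130$. ⊠

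**Theorem 5.** If $n/d\to\infty$ and $\log n\le d^{o(1)}$, then $\Xi_K(d,n)=N^{(1/2+o(1))d}$.

**Proof.** The lower bound is Theorem 4. For the upper bound it suffices to count vertices. By adding zero columns, we may assume there are exactly $d$ variables.

Write all constraints, including $z\ge0$, as $a_i\cdot z\le b_i$. For each vertex $v$, choose $d$ independent tight rows, and let $q(v)\ge1$ be the absolute value of their determinant. These rows and the origin span a simplex of volume $q(v)/d!$ inside the normal cone of $v$. The simplices therefore have disjoint interiors, and Assertion 2 gives
$$\sum_vq(v)\le\Phi(d,n+d+1).\tag{11}$$
So there are at most $(K^2d)^{(1/2+o(1))d}$ vertices.

Next add one inequality which bounds the region and removes no vertex. By the Upper Bound Theorem [17], there are at most
$$2\binom{n+d+1}{\lfloor d/2\rfloor}\le(n/d)^{(1/2+o(1))d}$$
vertices. Take the smaller of the two bounds. ⊠

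The upper bound also covers degenerate pivots when the ratio test is resolved lexicographically, since that amounts to perturbing right hand sides.

## Problems in Which All Data Are Small

The vectors $b$ and $c$ in Theorem 4 are large. We now show that they can be made small at the cost of a constant factor in the exponent, and that for $n\ge K^2d^2$ in the range of Theorem 5 some such cost is unavoidable.

**Theorem 6.** Consider problems with at most $d$ non-negative variables and $n$ inequalities or equations, in which all entries of $A$, $b$ and $c$ are integers at most $K$ in absolute value.

(a) If $n/d\to\infty$, there is a nondegenerate such problem, with non-negative data, on which the four rules take at least $N^{(1/5-o(1))d}$ pivots from a suitable vertex.

(b) If $\log n\le d^{o(1)}$, no rule takes more than $(K^2d)^{(1/3+o(1))d}$ nondegenerate pivots on any such problem.

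**Proof.** (a) Keep $L$ as in Theorem 4, and put $m=\lfloor(g-1)|W|/5\rfloor=(1/5-o(1))d$. Use a single place of the first copy, and call its coordinate $\theta_0$. Beginning with the second copy, use successive places for
$$\theta_{3i-2},\ \theta_{3i-1},\ \theta_{3i},\ x_i,\ y_i\qquad(i=1,\dots,m).$$
Impose the equations $\theta_{l+1}=\Lambda\theta_l$ for $0\le l<3m$, and $\tau_j=10\theta_{3m}$ for all $j$.

A right hand side in block $i$ of $P^m$ is $hG^{i-1}$ or $hG^{i-1}-2$, where $0<h<\Lambda^4$. Replace $hG^{i-1}$ by the combination of $\theta_{3i-3},\dots,\theta_{3i}$ whose coefficients are the digits of $h$ in base $\Lambda$, and replace 2 by $2\theta_0$. Every constraint is now $a\le0$ or $a=0$, with $a$ local and
$$\|a\|_1\le9L+12+4\Lambda\le60L\le KB.$$

Apply Theorem 3, and write these constraints as $\alpha\cdot z\le K$ or $\alpha\cdot z=K$. Add $z\ge0$ and the equations
$$\tfrac K2(\mathbf 1-f_1)\cdot z=K,\qquad \tfrac K2(\mathbf 1+f_l)\cdot z=K\quad\text{for all }l .$$
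Let $c$ be the vector which Theorem 3 gives for the form $x_m$. There are at most $n$ rows, and all data lie in $\{0,\dots,K\}$.

The added equations say that $\Sigma z=2$ and $z\perp J$. So (8) becomes $\alpha\cdot z=\gamma a(z)+K$, and the original constraints are recovered. The equations fix all $\theta_l$ and $\tau_j$ at positive values, and the inequalities say that $(x,y)\in\theta_0P^m$. By (5),
$$\sum_l\theta_l+\sum_i(|x_i|+|y_i|)\le6\theta_{3m}<\tau_j .$$
Hence $z>0$ throughout, by (7).

The feasible region is thus similar to $P^m$. All slacks are scaled by one common factor, and the objective is an increasing affine function of $x_m$. By Theorem 2 the four rules are patient. Start with block $m$ at the left tip. Theorem 1 then gives $(2R-1)^m\ge N^{(1/5-o(1))d}$ pivots.

(b) We bound the number of distinct objective values at vertices. Write each equation as two inequalities, and put $\Phi=\Phi(d+1,2n+d+2)$. Choose tight rows and define $q(v)$ as in Theorem 5. As in (11), $\sum_vq(v)\le\Phi$.

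By Cramer's rule, $p(v)=q(v)\,c\cdot v$ is an integer. In $\mathbb R^{d+1}$, the origin, the point $(c,0)$, and the points $(a_i,b_i)$ of the rows chosen for $v$ span a simplex of volume $|p(v)|/(d+1)!$.

Suppose a point $(a,\beta)$ is interior to the simplices of two vertices $v\ne v'$, with weights $\pi$ and $\pi'$ on $(c,0)$. The second representation gives $\beta-a\cdot v'=-\pi'\,c\cdot v'$. The first gives $\beta-a\cdot v'>-\pi\,c\cdot v'$, since some row chosen for $v$ is slack at $v'$. So $(\pi-\pi')\,c\cdot v'>0$, and by symmetry $(\pi'-\pi)\,c\cdot v>0$. Thus $c\cdot v$ and $c\cdot v'$ have opposite signs.

The simplices belonging to each sign therefore have disjoint interiors. By Assertion 2, $\sum_v|p(v)|\le2\Phi$.

It follows that at most $3\Phi/H$ vertices have $|p(v)|+q(v)>H$. The other vertices have at most $H^2$ distinct values $p(v)/q(v)$. Taking $H=\Phi^{1/3}$, the objective takes at most
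$$4\Phi^{2/3}=(K^2d)^{(1/3+o(1))d}$$
values at vertices. Each nondegenerate pivot reaches a new one. ⊠

We do not know where between $1/5$ and $1/3$ the true exponent lies for 0/1 data and $n=d^2$.
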